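\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Efficient Identification of Known-Sensor Hidden Markov Models at the Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many observations are needed to attain the Cram\'er--Rao bound for the transition matrix of a hidden Markov model with $X$ states and a known sensor. Mattila, Rojas, Krishnamurthy and Wahlberg attained it for a fixed model, as the sample size $N$ tends to infinity, by applying one Newton--Raphson step to a moment estimate. We replace that step with one based on an estimating equation that is affine and exactly unbiased. For transition probabilities of comparable size and a well-conditioned sensor, the mean squared error of every linear functional is then within a factor $1+(X^2/N)\,\mathrm{polylog}(N/X^2)$ of the Cram\'er--Rao bound. A lower bound shows that the order $X^2/N$ cannot be improved. Hence uniform efficiency is possible if and only if the number of observations per parameter tends to infinity.
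\end{abstract}

\section{Introduction}

A \emph{hidden Markov model} (HMM) describes a Markov chain that is measured by a noisy sensor. When the sensor has been calibrated, only the transition matrix remains to be identified. Moment estimators do this without a non-convex search, but in general they have a larger variance than the maximum likelihood estimator.

Mattila, Rojas, Krishnamurthy and Wahlberg \cite[Theorem 1]{MRKW} showed that one Newton--Raphson step on the likelihood removes this loss asymptotically. They assume a positive transition matrix, a positive observation matrix of full rank, a known initial distribution and a known bound on the stationary distribution. Their theorem is a limit law for one fixed model. It does not bound the mean squared error, and it does not say how large the sample size $N$ must be compared with the number of states $X$.

There is an obstacle to making that argument quantitative. The model has $X(X-1)$ parameters, so the squared error of the initial estimate is of order $X^2/N$. The usual bound on the Taylor remainder of a Newton--Raphson step has the same order, and it is negligible against $N^{-1/2}$ only if $N\gg X^4$. The idea of this paper is that a known sensor lets us remove the remainder altogether. We replace the Hessian by an observable \emph{secant} operator, for which the first-order expansion of the score is exact in expectation.

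The contributions are:
\begin{itemize}
\item a polynomial-time estimator, using two passes over the data, whose mean squared error matches the Cram\'er--Rao bound in every direction, up to a relative error $(X^2/N)\,\mathrm{polylog}(N/X^2)$ (Theorem~\ref{th:upper});
\item asymptotic normality when $X$ grows with $N$. For a fixed model this gives the limit law of \cite{MRKW} without positivity of the sensor and without prior knowledge of the initial or stationary distribution (Corollary~\ref{co:fixed});
\item a lower bound of order $X^2/N$ on the relative excess error of any estimator, which identifies $N/X^2\to\infty$ as the exact condition for uniform efficiency (Theorem~\ref{th:lower} and Corollary~\ref{co:iff}).
\end{itemize}

After a review of earlier work, Section~\ref{s:pre} states the problem, Section~\ref{s:alg} gives the algorithm and Section~\ref{s:an} gives the guarantees. Complete proofs are in the appendices.

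\subsection*{Related Work}

Asymptotic normality of maximum likelihood for HMMs goes back to \cite{BP,BRR}. Non-singularity of the Fisher information is studied in \cite{Douc}, and efficient estimation of the transition matrix with nonparametric emissions in \cite{MR}. Like \cite{MRKW}, these works keep the model fixed. Quantitative error bounds are available for moment methods with a known sensor \cite{KNW}, \cite[Theorem 10]{AOT}, for spectral methods \cite{HKZ}, for the Baum--Welch algorithm \cite{YBW} and for two-state minimax problems \cite{AGN}. They give rates rather than the Fisher constant. We know of no earlier result that attains this constant for HMMs with a growing number of states.

For independent data and $d$ parameters, Lin et al.\ \cite{Lin} show that plug-in Z-estimators can break down below $N\approx d^2$, and that the jackknife works down to about $d^{3/2}$. The structure of the present problem allows us to reach $N\gg d$.

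Several ingredients are borrowed. Inverting a known channel to obtain unbiased state indicators is familiar from denoising \cite{DUDE}. The proof of Lemma~\ref{le:secant} uses the telescoping argument of the performance difference lemma \cite{KL}, and the estimating equation is in the spirit of doubly robust estimation \cite{RRZ,JL}. Fitting two auxiliary estimates on separate folds follows Newey and Robins \cite{NR}. The use of Hilbert's metric for filters follows \cite{AZ}. The lower bound builds on the missing-data phenomenon of Robins and Ritov \cite{RR}, of which Mou, Wainwright and Bartlett \cite{MWB} gave finite-sample versions for independent data.

\section{Preliminaries and Problem Formulation}\label{s:pre}

We write $\one$ for the all-ones vector, $e_i$ for the $i$th unit vector and $V_i$ for row $i$ of a matrix $V$. The Euclidean or Frobenius inner product and norm are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The operator norm is $\|\cdot\|_\op$, a star denotes an adjoint, and $\|Z\|_p=(\E\|Z\|^p)^{1/p}$. Differences of $X\times X$ matrices with unit row sums lie in
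\[
\T=\{V\in\mathbb{R}^{X\times X}:V\one=0\}.
\]

\subsection{Problem Formulation}

The state $x_k\in\{1,\dots,X\}$, $X\ge2$, is a Markov chain with transition matrix $P$, initial distribution $\pi_0$ and stationary distribution $\pi$. Given the states, the observations $y_k\in\{1,\dots,Y\}$ are independent, and $y_k$ has distribution $B_{x_k}$.

\begin{problem}
From $B$ and one record $y_0,\dots,y_N$, estimate $P$ so that every linear functional of the estimate nearly attains its Cram\'er--Rao bound.
\end{problem}

To define the bound, take a stationary record $y_1,\dots,y_n$. For $W\in\T$, let $S_n^W$ be the derivative of its log-likelihood along $P+sW$ at $s=0$, with the initial distribution held at $\pi$. The Fisher information rate $I_F=I_F(P)$ is the operator on $\T$ given by
\[
\ip{V}{I_FW}=\lim_{n\to\infty}n^{-1}\E[S_n^VS_n^W].
\]
It exists and is invertible under our assumptions (Lemma~\ref{le:fisher}). The Cram\'er--Rao bound for $\ip VP$ is $\sigma^2(P,V)/N$, where
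\[
\sigma^2(P,V)=\ip{V}{I_F^{-1}V}.
\]

\subsection{Two Condition Numbers}

For $\rho\ge2$, let $\cP_\rho$ be the set of stochastic matrices with all entries in $[1/(\rho X),\rho/X]$. Every positive stochastic matrix belongs to some $\cP_\rho$.

We assume that $B$ has rank $X$. Otherwise two different positive matrices of the form $\one\mu^T$ would generate the same stationary observations. After deleting zero columns of $B$, put
\[
D=\diag(B^T\one),\qquad \Gamma=BD^{-1}B^T,\qquad \kappa=1/\lambda_{\min}(\Gamma).
\]
Since $\Gamma\one=\one$, we have $\kappa\ge1$. For example, a sensor that reports the state with probability $p$, and a uniformly random state otherwise, has $\kappa=p^{-2}$ for every $X$.

The vector $r(y)=BD^{-1}e_y$ is the posterior of a uniformly distributed state given the observation $y$. Direct substitution shows that $z(y)=\Gamma^{-1}r(y)$ satisfies
\begin{equation}\label{eq:z}
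\E[z(y_k)\mid x_k=i]=e_i,\quad \one^Tz(y)=1,\quad \|z(y)\|\le\kappa,\quad \sum_yD_{yy}z(y)z(y)^T=\Gamma^{-1}.
\end{equation}

\section{Finite-Sample Efficient Two-Step Algorithm}\label{s:alg}

The algorithm takes $\rho$ as an input. Put
\[
n=\lfloor N/3\rfloor-\lceil5\rho\log N\rceil,\qquad m=\lceil\rho^4\log(N/X^2)\rceil .
\]
Cut the record into three \emph{folds} of $n$ consecutive observations, each preceded by $\lceil5\rho\log N\rceil$ discarded observations.

\subsection*{Step 1. Moment Estimates}

For each fold, relabelled $y_1,\dots,y_n$, compute
\[
\hat A=\frac1{n-1}\sum_{k=1}^{n-1}z(y_k)z(y_{k+1})^T,\qquad \hat\pi=\hat A\one .
\]
Row $i$ of the \emph{moment estimate} $\check P$ is $\hat A_i/\hat\pi_i$ if $\hat\pi_i\ge1/(2\rho X)$, and is uniform otherwise. The \emph{pilot} $Q$ is obtained by clipping the entries of $\check P$ to $[1/(\rho X),\rho/X]$ and normalizing the rows. Thus $Q\in\cP_{\rho^2}$.

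\subsection*{Step 2. Single Secant Step}

A \emph{window} is a string $w=(y_1,\dots,y_{2m})$ of consecutive observations. Define $f_Q(w)\in\T$ by
\[
\ip{V}{f_Q(w)}=\E_Q\big[V_{x_mx_{m+1}}/Q_{x_mx_{m+1}}\bigm| w\big],\qquad V\in\T,
\]
where the chain has transition matrix $Q$ and $x_1$ is uniform. This is the smoothed score of the middle transition. Define $f_Q^i$ in the same way with $x_1=i$.

For each observed window, simulate the following windows with fresh randomness:
\begin{itemize}
\item $w^i$ is generated from $x_1=i$ with transition matrix $Q$;
\item $w^{tij}$, for $1\le t<2m$, keeps the observed $y_1,\dots,y_{t-1}$. Its other entries are generated from $x_t=i$ and $x_{t+1}=j$, with later transitions drawn from $Q$.
\end{itemize}
Define the secant operator $K:\T\to\T$ and the estimating function $g$ by
\begin{align}
KW&=\sum_{t=1}^{2m-1}\sum_{i,j}z_i(y_t)\,W_{ij}\,f_Q(w^{tij}),\label{eq:K}\\
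g(P')&=f_Q(w)-\sum_iz_i(y_1)\,(f_Q-f_Q^i)(w^i)-K(P'-Q).\label{eq:g}
\end{align}
The function $g$ is affine in $P'$. The next lemma shows that it is unbiased, however far $Q$ is from the truth.

\begin{lemma}\label{le:secant}
Fix a positive stochastic matrix $Q$. If $w$ is generated with any transition matrix $P$, then $\E[g(P)\mid x_1]=0$.
\end{lemma}
\begin{proof}
Condition on $x_1$. Let $a_t$ be the mean of $f_Q$ when the transition $x_s\to x_{s+1}$ follows $P$ for $s<t$ and $Q$ for $s\ge t$. The first term of \eqref{eq:g} has mean $a_{2m}$. Since $V\one=0$ for $V\in\T$, we have $\E f_Q^i(w^i)=0$. So the sum over $i$ in \eqref{eq:g} has mean $a_1$, by \eqref{eq:z}. The laws defining $a_{t+1}$ and $a_t$ differ in one transition, and hence
\[
a_{t+1}-a_t=\E\sum_{i,j}\mathrm{I}\{x_t=i\}(P-Q)_{ij}f_Q(w^{tij}).
\]
Given $x_t$, the observation $y_t$ is independent of $x_1$ and $w^{tij}$. By \eqref{eq:z}, we may therefore replace the indicator by $z_i(y_t)$. Summing over $t$ gives $\E K(P-Q)=a_{2m}-a_1$.
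\end{proof}

Now take $Q$ from fold 1 and $\check P$ from fold 2. Let $\bar g$ and $\bar K$ be the averages of $g$ and $K$ over the $n-2m+1$ windows of fold 3. Let $\hat J$ be the average of $K$ over $XN$ independent windows simulated from the stationary HMM with transition matrix $Q$. Set $M=\hat J^{-1}$ if this inverse exists and has operator norm at most $2\rho^{12}\kappa^2$, and $M=0$ otherwise. The secant step is
\begin{equation}\label{eq:step}
\hat P^{(1)}=\check P+M\bar g(\check P).
\end{equation}
Cyclic shifts of the folds give $\hat P^{(2)}$ and $\hat P^{(3)}$. The output is\footnote{The rows of $\hat P$ sum to one, but entries can be negative. Projection onto the stochastic matrices does not increase the Frobenius error and does not change the limit law in Corollary~\ref{co:fixed}.}
\[
\hat P=\tfrac13\big(\hat P^{(1)}+\hat P^{(2)}+\hat P^{(3)}\big).
\]

Each step reads the data once. The forward--backward recursion evaluates $f_Q$ in order $mX^2$ operations, so the total cost after preprocessing $B$ is of order $Nm^2X^5$.

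\section{Analysis}\label{s:an}

\begin{assumption}\label{as}
The matrix $B$ is known and has rank $X$, and $P\in\cP_\rho$. The initial distribution is arbitrary and unknown.
\end{assumption}

Put $\delta=X/\sqrt N$. In the lemmas and in the proof of Theorem~\ref{th:upper}, $a\lesssim b$ and $a=O(b)$ mean that $|a|\le(\rho\kappa m)^Cb$ for an absolute constant $C$. There we also assume $N\ge(\rho\kappa)^cX^2$ for a large absolute constant $c$, so that $n\ge N/4$ and $n\ge4m\ge8$.

The first step has the following accuracy.

\begin{lemma}\label{le:mom}
Under Assumption~\ref{as}, compute $\check P$ and $Q$ from a stationary fold. Put $\Xi=\check P-P$ and $\Delta_{ij}=X|Q_{ij}-P_{ij}|$. Then, for all unit $U\in\T$ and all $i,j$,
\[
\|\ip U\Xi\|_2\lesssim\frac1{\sqrt N},\qquad \|\E\Xi\|\lesssim\frac{\delta}{\sqrt N},\qquad \|\E[\Xi S_n^U]-U\|\lesssim\delta,\qquad \|\Delta_{ij}\|_2\lesssim\delta .
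\]
\end{lemma}
\begin{proof}[Proof (outline)]
Linearize the ratio $\hat A_i/\hat\pi_i$ and bound the remainder by fourth moments. See Appendix~\ref{ap:mom}.
\end{proof}

Our main result is the following.

\begin{theorem}\label{th:upper}
There is an absolute constant $c$ such that, if Assumption~\ref{as} holds and $N\ge(\rho\kappa)^cX^2$, then for every nonzero $V\in\T$,
\begin{equation}\label{eq:main}
\left|\frac{N\,\E\ip{V}{\hat P-P}^2}{\sigma^2(P,V)}-1\right|\le\varepsilon_N:=\Big(\rho\kappa\log\frac N{X^2}\Big)^c\,\frac{X^2}N .
\end{equation}
Moreover, along any sequence of such models and directions with $\varepsilon_N\to0$,
\[
\sqrt N\,\ip{V}{\hat P-P}/\sigma(P,V)\to_d\mathcal N(0,1).
\]
\end{theorem}
\begin{proof}[Proof (outline)]
Appendix~\ref{ap:upper} shows that
\begin{enumerate}
\item the window scores approximate the full score, with constants free of the dimension;
\item using $Q$ in place of $P$ changes $g$, the mean of $K$, and $M$ by $O(\delta)$ in each fixed direction;
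\item by Lemma~\ref{le:secant}, the estimation error equals the normalized score up to $O(\delta/\sqrt N)$;
\item this remainder is almost orthogonal to the score, so its relative cost is $\delta^2$ rather than $\delta$.\qedhere
\end{enumerate}
\end{proof}

The bound does not involve $Y$, and its only logarithm is that of the ratio $N/X^2$. For a fixed model, no knowledge of $\rho$ is needed.

\begin{corollary}\label{co:fixed}
Fix a positive $P$, a matrix $B$ of rank $X$ and any $\pi_0$, and run the algorithm with $\rho=\log N$. Then $\sqrt N(\hat P-P)\to_d\mathcal N(0,I_F^{-1})$. The second moments converge as well, with error at most a constant times $(\log N)^{2c}/N$.
\end{corollary}
\begin{proof}
The hypotheses of Theorem~\ref{th:upper} hold for large $N$. Apply it to each $V$, and use the Cram\'er--Wold device and polarization.
\end{proof}

The next theorem shows that the dependence of \eqref{eq:main} on $N/X^2$ is optimal up to the logarithmic factor.

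\begin{theorem}\label{th:lower}
There are absolute constants $c_0>0$ and $N_0$ with the following property. For every $X$ divisible by $8$, there are a sensor with $\kappa=2$ and a direction $V\in\T$ such that, for uniform $\pi_0$ and $N_0\le N\le c_0X^4$, every estimator $\hat\psi$, randomized or not, satisfies
\[
\sup_{P\in\cP_3}\frac{N\,\E(\hat\psi-\ip VP)^2}{\sigma^2(P,V)}\ge1+c_0\min\Big\{1,\frac{X^2}N\Big\}.
\]
\end{theorem}
\begin{proof}[Proof (outline)]
We construct a family in which the optimal score for $\ip VP$ depends on $X^2/64$ unknown angles. Averaging over the angles loses Fisher information of order $\min\{N,X^2\}$, and the van Trees inequality turns this loss into risk. See Appendix~\ref{ap:lower}.
\end{proof}

\begin{corollary}\label{co:iff}
Fix $\rho\ge3$ and $\kappa_0\ge2$, and let $X=X_N$ be divisible by $8$. Consider the supremum of $N\E\ip V{\tilde P-P}^2/\sigma^2(P,V)$ over sensors with $\kappa\le\kappa_0$, matrices $P\in\cP_\rho$, all $\pi_0$ and all nonzero $V\in\T$. There are estimators $\tilde P$ for which its upper limit as $N\to\infty$ is at most one if and only if $N/X_N^2\to\infty$.
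\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{th:upper}. If $N/X_N^2$ is bounded along a subsequence, then $N_0\le N\le c_0X_N^4$ eventually holds along it, and Theorem~\ref{th:lower} applies.
\end{proof}

\section{Conclusion}

With a known sensor, the score of an HMM can be corrected into an affine, unbiased estimating function. One step on this function attains the Cram\'er--Rao bound as soon as the number of observations per parameter diverges, and no estimator does so uniformly with fewer observations. These guarantees concern the secant step; we have not determined whether the Newton--Raphson step of \cite{MRKW} shares them. As in \cite{MRKW}, the transition matrix must be positive. We have not optimized the exponent $c$ or the running time, nor tested the method numerically.

\begin{thebibliography}{99}
\bibitem{MRKW} R. Mattila, C. R. Rojas, V. Krishnamurthy and B. Wahlberg, ``Asymptotically efficient identification of known-sensor hidden Markov models,'' arXiv:1702.00155, 2017.
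\bibitem{BP} L. E. Baum and T. Petrie, ``Statistical inference for probabilistic functions of finite state Markov chains,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\bibitem{BRR} P. J. Bickel, Y. Ritov and T. Ryd\'en, ``Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models,'' \emph{Ann. Statist.}, vol. 26, 1998.
\bibitem{Douc} R. Douc, ``Non singularity of the asymptotic Fisher information matrix in hidden Markov models,'' arXiv:math/0511631, 2005.
\bibitem{MR} D. Moss and J. Rousseau, ``Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models,'' arXiv:2203.06081, 2022.
\bibitem{KNW} A. Kontorovich, B. Nadler and R. Weiss, ``On learning parametric-output HMMs,'' arXiv:1302.6009, 2013.
\bibitem{AOT} ``Algorithmic optimal transport for time series and dynamical systems: Sharp interaction thresholds, predictive kernels, and sampling limits,'' arXiv:2612.32583, 2026.
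\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang, ``A spectral algorithm for learning hidden Markov models,'' \emph{J. Comput. Syst. Sci.}, vol. 78, 2012.
\bibitem{YBW} F. Yang, S. Balakrishnan and M. J. Wainwright, ``Statistical and computational guarantees for the Baum-Welch algorithm,'' arXiv:1512.08269, 2015.
\bibitem{AGN} K. Abraham, E. Gassiat and Z. Naulet, ``Fundamental limits for learning hidden Markov model parameters,'' arXiv:2106.12936, 2021.
\bibitem{Lin} L. Lin, F. Su, W. Mou, P. Ding and M. J. Wainwright, ``When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators,'' arXiv:2411.02909, 2024.
\bibitem{DUDE} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u and M. J. Weinberger, ``Universal discrete denoising: Known channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{KL} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
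\bibitem{RRZ} J. M. Robins, A. Rotnitzky and L. P. Zhao, ``Estimation of regression coefficients when some regressors are not always observed,'' \emph{J. Amer. Statist. Assoc.}, vol. 89, 1994.
\bibitem{JL} N. Jiang and L. Li, ``Doubly robust off-policy value evaluation for reinforcement learning,'' in \emph{Proc. ICML}, 2016.
\bibitem{NR} W. K. Newey and J. M. Robins, ``Cross-fitting and fast remainder rates for semiparametric estimation,'' arXiv:1801.09138, 2018.
\bibitem{AZ} R. Atar and O. Zeitouni, ``Exponential stability for nonlinear filtering,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 33, 1997.
\bibitem{RR} J. M. Robins and Y. Ritov, ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' \emph{Stat. Med.}, vol. 16, 1997.
\bibitem{MWB} W. Mou, M. J. Wainwright and P. L. Bartlett, ``Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency,'' arXiv:2209.13075, 2022.
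\bibitem{Bir} G. Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol. 85, 1957.
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{SV} S. Sethuraman and S. R. S. Varadhan, ``A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains,'' \emph{Electron. J. Probab.}, vol. 10, 2005.
\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\end{thebibliography}

\appendices

\section{Basic Estimates}

Put $\lambda=1-\rho^{-4}$, so that $\lambda^m\le\delta^2$ and $\sum_{\ell\ge0}\lambda^{\ell/2}\lesssim1$. We extend stationary records to all integer times and write $\cF_k=\sigma(x_s,y_s:s\le k)$.

Call a law \emph{regular} if the states form a possibly inhomogeneous Markov chain, observed through $B$, whose initial and transition probabilities lie in $[1/(\rho^2X),\rho^2/X]$. The \emph{reference law}, with expectation $\E_\circ$, has independent uniform states. Under the reference law, the states are conditionally independent given the observations, with distributions $r(y_t)$. We use four facts.

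\emph{(F1) Domination.} Under a regular law, the joint distribution of $(x_t,y_t)$ at any $k$ times is at most $\rho^{2k}$ times its reference distribution. This remains true conditionally on everything before the first of these times. Also, the posterior distribution of any $k$ states is at most $\rho^{8k}$ times the reference posterior. Indeed, changing $k$ states changes at most $2k$ factors of the prior path probability, each by a ratio of at most $\rho^4$.

\emph{(F2) Second moments of $z$.} Let the vector $\phi$ be a function of the observations before time $t$ and of independent randomness. By (F1) and \eqref{eq:z}, under a regular law,
\[
\E(z(y_t)^T\phi)^2\lesssim X^{-1}\E\|\phi\|^2 .
\]

\emph{(F3) Mixing.} If $P\in\cP_{\rho^2}$ and $\ell\ge1$, then $|[P^\ell]_{ij}-\pi_j|\lesssim\lambda^\ell/X$. To see this, use Doeblin's total variation bound for the first $\ell-1$ steps and the bound $\rho^2/X$ on the entries for the last step.

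\emph{(F4) Envelope.} For $V\in\T$ put $\bar V(y,y')=X\sum_{i,j}r_i(y)|V_{ij}|r_j(y')$. Then $\bar V\le X\|V\|$. Since $\bar V(y_k,y_{k+1})$ is the reference posterior mean of $X|V_{x_kx_{k+1}}|$, Jensen's inequality gives $\E_\circ\bar V^2\le\|V\|^2$.

\begin{lemma}\label{le:forget}
Let $Q\in\cP_{\rho^2}$. Let $\xi$ be the conditional mean of $V_{x_kx_{k+1}}/Q_{x_kx_{k+1}}$ given the observations in an interval containing $k$ and $k+1$, under a regular law on that interval with transition matrix $Q$. Then $|\xi|\lesssim\bar V(y_k,y_{k+1})$.

Let $\xi'$ be defined from the same observation sequence, with a second interval and initial law. Suppose that, on each side of $\{k,k+1\}$, either both intervals extend at least $\ell$ steps, or they end at the same time (with the same initial law, on the left). Then $|\xi-\xi'|\lesssim\lambda^\ell\,\bar V(y_k,y_{k+1})$.
\end{lemma}
\begin{proof}
The first claim follows from (F1). The posterior of $(x_k,x_{k+1})$ is proportional to $\alpha_ir_i(y_k)Q_{ij}r_j(y_{k+1})\beta_j$, where $\alpha$ is the forward predictor and $\beta$ is the backward likelihood. These vectors are propagated by the matrices $Q^T\diag(r(y))$ and $Q\diag(r(y))$. At every time, the entries of each vector are within a factor $\rho^4$ of one another.

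Birkhoff's theorem \cite{Bir} states that a positive matrix with cross ratios at most $L^2$ contracts Hilbert's metric $\max_{i,j}\log(v_iv'_j/(v_jv'_i))$ by the factor $(L-1)/(L+1)$. After restriction to the support of $r(y)$, it applies with $L=\rho^4$, and the factor is at most $\lambda$. So the two versions of $\alpha$ are within distance $8\lambda^\ell\log\rho$, and likewise for $\beta$. The two posteriors therefore have ratio $1+O(\lambda^\ell)$ on their common support, and (F1) gives the second claim.
\end{proof}

\section{Proof of Lemma~\ref{le:mom}}\label{ap:mom}

\subsection{The Linear Term}

Put $G_k=z(y_k)z(y_{k+1})^T-\diag(z(y_k))P$, and let $\bar G=\hat A-\diag(\hat\pi)P$ be the average of the $G_k$. By \eqref{eq:z}, $\E[G_k\mid\cF_{k-1}]=0$. Hence the odd terms and the even terms are each martingale differences.

For $U\in\T$ we have $\ip U{G_k}=z(y_k)^T\tilde Uz(y_{k+1})$, where $\tilde U_{ij}=U_{ij}-\ip{U_i}{P_i}$. Since $U_i\one=0$ and $\|P_i\|^2\le\rho/X$,
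\[
\|\tilde U_i\|^2=\|U_i\|^2+X\ip{U_i}{P_i-\one^T/X}^2\le\rho\|U_i\|^2 .
\]
Given $\cF_{k-1}$, the law of $(y_k,y_{k+1})$ is at most $\rho^2$ times the reference law. So \eqref{eq:z} yields
\begin{equation}\label{eq:Gvar}
\E[\ip U{G_k}^2\mid\cF_{k-1}]\le\frac{\rho^3\kappa^2\|U\|^2}{X^2},\qquad \E\ip U{\bar G}^2\le\frac{2\rho^3\kappa^2\|U\|^2}{X^2(n-1)} .
\end{equation}
Under the transition matrix $P+sU$, the mean of $\bar G$ is $s\diag(\E\hat\pi)U$. Differentiating at $s=0$ gives
\begin{equation}\label{eq:GS}
\E[\bar GS_n^U]=\diag(\pi)U .
\end{equation}
Thus $L=\diag(\pi)^{-1}\bar G$ satisfies $\E L=0$, $\E[LS_n^U]=U$ and $\|\ip UL\|_2\lesssim\|U\|/\sqrt n$.

\subsection{The Remainder}

Rosenthal's inequality \cite[Theorem 2.12]{HH} implies the following. A sum of at most $n$ martingale differences, bounded by $b$ and with conditional variances at most $v$, has fourth moment at most $C(n^2v^2+nb^2v)$.

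For the inner product of $U_i$ with row $i$ of $G_k$, we have $b\lesssim\|U_i\|$ by \eqref{eq:z} and $v\lesssim\|U_i\|^2/X^2$ by \eqref{eq:Gvar}. Since $X^2\le4n$, it follows that $\|\ip{U_i}{L_i}\|_4\lesssim\|U_i\|/\sqrt n$.

Next, write
\[
z_i(y_k)-\pi_i=\sum_{\ell\ge0}\big(\E[z_i(y_k)\mid\cF_{k-\ell}]-\E[z_i(y_k)\mid\cF_{k-\ell-1}]\big).
\]
For fixed $\ell$, the summands are martingale differences in $k$, with $b\lesssim\lambda^\ell$ and $v\lesssim\lambda^{2\ell}/X$. For $\ell=0$ this follows from \eqref{eq:z} and (F1), and for $\ell\ge1$ from (F3). Hence $\eta_i=|\hat\pi_i/\pi_i-1|$ satisfies $\|\eta_i\|_4\lesssim\sqrt{X/n}$.

If $\hat\pi_i\ge1/(2\rho X)$, then $\Xi_i=(\pi_i/\hat\pi_i)L_i$ and $|\pi_i/\hat\pi_i-1|\le2\rho^2\eta_i$. Otherwise $\eta_i\ge1/2$ and $\|\Xi_i\|\le\sqrt{\rho/X}$. In both cases,
\[
|\ip{U_i}{\Xi_i-L_i}|\lesssim\eta_i|\ip{U_i}{L_i}|+\eta_i^2\|U_i\|/\sqrt X .
\]
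The right side has $L^2$ norm $O(\|U_i\|\sqrt X/n)$. Summing over $i$ gives, for every unit $U\in\T$,
\[
\|\ip U{\Xi-L}\|_2\lesssim X/n\lesssim\delta/\sqrt N .
\]
This proves the first two claims of the lemma.

By Fisher's identity, $S_n^U$ is the conditional mean, given the observations, of the martingale $\sum_{k=1}^{n-1}U_{x_kx_{k+1}}/P_{x_kx_{k+1}}$. Therefore
\begin{equation}\label{eq:Sup}
\E(S_n^U)^2\le n\sum_{i,j}\pi_iU_{ij}^2/P_{ij}\le n\rho^2\|U\|^2 .
\end{equation}
The third claim follows by testing $\E[(\Xi-L)S_n^U]$ against unit elements of $\T$ and using Cauchy--Schwarz.

Finally, clipping does not increase the error of an entry, and the clipped row sums lie in $[1/\rho,\rho]$. So $|Q_{ij}-P_{ij}|\le\rho|\Xi_{ij}|+\rho^2X^{-1}\sum_l|\Xi_{il}|$. Since $\Xi\in\T$, the first claim gives $\|\Xi_{ij}\|_2\lesssim N^{-1/2}$, and the fourth claim follows.\qed

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

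\subsection{Reduction to Independent Folds}

By Doeblin's bound, the three folds are within total variation distance $3(1-1/\rho)^{5\rho\log N}\le3N^{-5}$ of three independent stationary records. The estimator is bounded. Indeed, $f_Q$, $f_Q^i$ and $\check P$ have norm $O(X)$, and $\|K\|_\op\lesssim X^{3/2}$, so $\|\hat P-P\|\lesssim X^{5/2}$. For unit $V$, passing to independent stationary folds thus changes the mean squared error by $O(X^5N^{-5})=O(\delta^2/N)$. It does not change limit laws. From now on the folds are independent and stationary.

\subsection{Approximation of the Score}

Lemma~\ref{le:forget} gives
\begin{equation}\label{eq:fi}
|\ip V{f_Q}|\lesssim\bar V(y_m,y_{m+1}),\qquad |\ip V{f_Q-f_Q^i}|\lesssim\delta^2\,\bar V(y_m,y_{m+1}).
\end{equation}
For the second bound, note that fixing $x_1=i$ gives the regular initial law $Q_i$ at time 2. Define
\[
g^\circ(w)=f_P(w)-\sum_iz_i(y_1)\,\E_P[f_P\mid x_1=i].
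\]
Since $\E_P[f_P^i\mid x_1=i]=0$, \eqref{eq:fi}, (F1) and (F4) give $\E_P[\ip V{f_P}\mid x_1=i]=O(\delta^2)$ for unit $V$. Hence, by \eqref{eq:z} and (F2),
\begin{equation}\label{eq:gcirc}
\E[g^\circ\mid x_1]=0,\qquad \|\ip V{g^\circ-f_P}\|_2\lesssim\delta^2,\qquad |\ip V{g^\circ}|\lesssim X .
\end{equation}
The windows of a fold are $w_k=(y_{k-m+1},\dots,y_{k+m})$ for $m\le k\le n-m$. Put $u_k^V=V_{x_kx_{k+1}}/P_{x_kx_{k+1}}$.

\begin{lemma}\label{le:fisher}
For $P\in\cP_{\rho^2}$ the operator $I_F$ exists, and for unit $V,W\in\T$,
\begin{align}
\E[S_n^VS_n^W]&=n\ip V{I_FW}+O(1),\label{eq:Fa}\\
\sum_{t=1}^{2m-1}\E[\ip V{f_P(w_m)}\,u_t^W]&=\ip V{I_FW}+O(\delta^2),\label{eq:Fb}\\
\Big\|S_n^V-\sum_{k=m}^{n-m}\ip V{g^\circ(w_k)}\Big\|_2&\lesssim1+\delta^2\sqrt n .\label{eq:Fc}
\end{align}
If $P\in\cP_\rho$, then the spectrum of $I_F$ lies in $[\rho^{-6}\kappa^{-2},\rho^2]$.
\end{lemma}
\begin{proof}
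Let $\xi_{k,n}^V=\E[u_k^V\mid y_1,\dots,y_n]$, so that $S_n^V=\sum_{k=1}^{n-1}\xi_{k,n}^V$. Let $\xi_k^V$ be the conditional mean given the whole two-sided record. Lemma~\ref{le:forget} extends to $\xi_k^V$ by martingale convergence. Put
\[
c_n(k,l)=\E[\xi_{k,n}^V\xi_{l,n}^W]=\E[\xi_{k,n}^Vu_l^W],\qquad c(l-k)=\E[\xi_k^V\xi_l^W]=\E[\xi_k^Vu_l^W].
\]
For $l>k$, the variable $\xi_{k,n}^V$ is within $O(\lambda^{l-k})$ in $L^2$ of $\xi_{k,l}^V$. The latter is orthogonal to $u_l^W$, because $\E[u_l^W\mid\cF_l]=0$. Exchanging the two factors for $l<k$, we get $|c_n(k,l)|\lesssim\lambda^{|l-k|}$. In the same way, $|c(j)|\lesssim\lambda^{|j|}$.

Lemma~\ref{le:forget} also gives $|c_n(k,l)-c(l-k)|\lesssim\lambda^{\min(k,n-k)}$. Taking the geometric mean of the two bounds on this difference shows that its sum over $k$ and $l$ is $O(1)$. These estimates hold uniformly in the record length. So $I_F$ exists, $\ip V{I_FW}=\sum_jc(j)$, and \eqref{eq:Fa} holds. Equation \eqref{eq:Fb} follows because $\|\ip V{f_P(w_m)}-\xi_m^V\|_2\lesssim\lambda^m$ and $\sum_{|j|\ge m}|c(j)|\lesssim\lambda^m$.

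For \eqref{eq:Fc}, put $d_k=\xi_{k,n}^V-\ip V{g^\circ(w_k)}$. By Lemma~\ref{le:forget} and \eqref{eq:gcirc}, $\|d_k\|_2\lesssim\delta^2$ and $\E[d_l\mid y_1,\dots,y_{l-m}]=0$. If $l\ge k+2m$, then $d_k$ is within $O(\lambda^{l-m-k})$ in $L^2$ of a function of $y_1,\dots,y_{l-m}$. Hence $|\E d_kd_l|\lesssim\delta^4\lambda^{l-k-2m}$. Using Cauchy--Schwarz for closer pairs, we obtain $\|\sum_kd_k\|_2^2\lesssim n\delta^4$. The remaining terms of $S_n^V$ number fewer than $2m$ and contribute $O(1)$.

The upper spectral bound follows from \eqref{eq:Sup}. For the lower bound, \eqref{eq:GS}, Cauchy--Schwarz and \eqref{eq:Gvar} give
\[
\frac1{\rho^2X^2}\le\big(\E[\ip W{\bar G}S_n^W]\big)^2\le\frac{2\rho^3\kappa^2}{X^2(n-1)}\,\E(S_n^W)^2 .
\]
Let the record length tend to infinity and use $\rho\ge2$.
\end{proof}

\subsection{Effect of the Pilot}

For $R\in\{P,Q\}$, let $J_R=\E[K\mid Q]$ when the window is stationary with transition matrix $R$. Throughout, $I_F$ without an argument means $I_F(P)$.

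\begin{lemma}\label{le:pilot}
For unit $V\in\T$ and a window of fold 3,
\begin{gather}
\E[\ip V{g(P)}^2\mid Q]\lesssim1,\qquad \|\ip V{g(P)-g^\circ}\|_2\lesssim\delta,\label{eq:Pa}\\
\|M^*V-I_F^{-1}V\|_2\lesssim\delta,\qquad \|V-\bar K^*M^*V\|_2\lesssim\delta .\label{eq:Pb}
\end{gather}
\end{lemma}
\begin{proof}
We abbreviate $\bar V(y_m,y_{m+1})$ by $\bar V$, and $\Delta_{x_tx_{t+1}}$ by $\Delta^{(t)}$.

\emph{1) The window score.} Fix $w$ and put $Q^s=P+s(Q-P)\in\cP_{\rho^2}$ for $0\le s\le1$. Let $v$ be the entrywise ratio $V/Q^s$ at $(x_m,x_{m+1})$, and let $q_t$ be $(Q-P)/Q^s$ at $(x_t,x_{t+1})$. Then
\[
\frac{d}{ds}\ip V{f_{Q^s}(w)}=-\E_{Q^s}[vq_m\mid w]+\sum_{t=1}^{2m-1}\operatorname{Cov}_{Q^s}(v,q_t\mid w).
\]
Each term involves at most four states. By (F1), the derivative is therefore
\[
O\Big(\sum_t\big\{\E_\circ[X|V_{x_mx_{m+1}}|\Delta^{(t)}\mid w]+\bar V\,\E_\circ[\Delta^{(t)}\mid w]\big\}\Big).
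\]
Each of the two terms in braces is a combination of the $\Delta_{ij}$ with nonrandom, nonnegative weights that sum to $\bar V$. Minkowski's inequality and Lemma~\ref{le:mom} give, for fixed $w$,
\begin{equation}\label{eq:fdiff}
\|\ip V{f_Q(w)-f_P(w)}\|_2\lesssim\delta\,\bar V .
\end{equation}

\emph{2) The estimating function.} Put $F_{tij}=\ip V{f_Q(w^{tij})}$. If $i$ and $j$ are drawn uniformly, then $w^{tij}$ has a regular law with $(x_t,x_{t+1})=(i,j)$. Apply (F2) with $\phi_i=\sum_j(P-Q)_{ij}F_{tij}$, then Cauchy--Schwarz in $j$, and then \eqref{eq:fi} and (F1):
\[
\E[\ip V{K(P-Q)}^2\mid Q]\lesssim\sum_tX^{-2}\sum_{i,j}\Delta_{ij}^2\,\E[F_{tij}^2\mid Q]\lesssim\sum_t\E_\circ[(\Delta^{(t)})^2\bar V^2].
\]
This is $O(1)$ for every $Q$, since $\Delta_{ij}\le\rho^2$. Its mean is $O(\delta^2)$ by Lemma~\ref{le:mom}. By (F2) and \eqref{eq:fi}, the sum over $i$ in \eqref{eq:g} has conditional $L^2$ norm $O(\delta^2)$ in direction $V$. Together with \eqref{eq:gcirc} and \eqref{eq:fdiff}, this proves \eqref{eq:Pa}.

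The matrix $K^*V$ is the projection onto $\T$ of $[\sum_tz_i(y_t)F_{tij}]_{ij}$. Applying (F2) to each entry gives, for either choice of $R$,
\begin{equation}\label{eq:Kvar}
\E[\|K^*V\|^2\mid Q]\lesssim\sum_tX^{-1}\sum_{i,j}\E[F_{tij}^2\mid Q]\lesssim X .
\end{equation}

\emph{3) The mean secant operator.} Let $\E^t_{R,Q}$ refer to the following regular law. The chain is stationary with matrix $R$ up to time $t$, the state $x_{t+1}$ is drawn uniformly, and later transitions follow $Q$. As in Lemma~\ref{le:secant},
\begin{equation}\label{eq:J}
\ip V{J_RW}=\sum_{t=1}^{2m-1}\E^t_{R,Q}\big[XW_{x_tx_{t+1}}\ip V{f_Q}\big].
\end{equation}
Since $\E_\circ(XW_{x_tx_{t+1}})^2=\|W\|^2$, (F1) gives $\|J_R\|_\op\lesssim1$. For $R=Q$, the right side of \eqref{eq:J} is the left side of \eqref{eq:Fb} with $Q$ in place of $P$. Hence
\begin{equation}\label{eq:JQ}
\|J_Q-I_F(Q)\|_\op\lesssim\delta^2 .
\end{equation}
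Likewise, replacing both $R$ and $Q$ by $P$ in \eqref{eq:J} gives $\ip V{I_FW}+O(\delta^2\|W\|)$. We now bound the cost of this replacement.

First change the law one factor at a time, keeping $f_Q$ fixed. Apply (F1) at no more than six times, and then Cauchy--Schwarz. This shows that changing transition $s$ costs
\[
O\big(\|W\|\,\{\E_\circ[(\Delta^{(s)})^2\bar V^2]\}^{1/2}\big).
\]
Changing the initial law has the same cost, with $X|\pi^Q_{x_1}-\pi_{x_1}|$ in place of $\Delta^{(s)}$, where $\pi^Q$ is stationary for $Q$. With $a^T=(\pi^Q)^T(Q-P)$ we have
\[
(\pi^Q-\pi)^T=a^T+\sum_{\ell\ge1}a^T(P^\ell-\one\pi^T).
\]
Lemma~\ref{le:mom} gives $\|a_j\|_2\lesssim\delta/X$, so (F3) gives $X\|\pi_j^Q-\pi_j\|_2\lesssim\delta$ for every $j$.

Then change $f_Q$ to $f_P$ under the nonrandom law $\E^t_{P,P}$. This costs $O(\|W\|\{\E^t_{P,P}\ip V{f_Q-f_P}^2\}^{1/2})$.

In every one of these bounds, the factor multiplying $\|W\|$ does not depend on $W$. It has $L^2$ norm $O(\delta)$, by Lemma~\ref{le:mom} and \eqref{eq:fdiff}. Taking the supremum over unit $W$ gives
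\begin{equation}\label{eq:JR}
\|J_R^*V-I_FV\|_2\lesssim\delta,\qquad R\in\{P,Q\}.
\end{equation}

\emph{4) The gain $M$.} Sum \eqref{eq:Kvar} over an orthonormal basis of $\T$. This shows that $\hat J-J_Q$ has mean squared Hilbert--Schmidt norm $O(X^3/(XN))=O(\delta^2)$. By \eqref{eq:JQ}, $\eta=\|\hat J-I_F(Q)\|_\op$ therefore satisfies $\|\eta\|_2\lesssim\delta$.

Lemma~\ref{le:fisher}, with $\rho^2$ in place of $\rho$, gives $\|I_F(Q)^{-1}\|_\op\le b:=\rho^{12}\kappa^2$. If $\eta\le1/(2b)$, then $M=\hat J^{-1}$ and $\|M-I_F(Q)^{-1}\|_\op\le2b^2\eta$. Otherwise this norm is at most $3b\le6b^2\eta$.

Put $W=I_F^{-1}V$, which is nonrandom and has norm $O(1)$. Then
\[
I_F(Q)^{-1}V-W=I_F(Q)^{-1}(I_F-I_F(Q))W
\]
has $L^2$ norm $O(\delta)$, by \eqref{eq:JQ} and \eqref{eq:JR}. This proves the first bound in \eqref{eq:Pb}.

For the second bound, write
\[
V-\bar K^*M^*V=(I_F-J_P^*)W+J_P^*(W-M^*V)+(J_P-\bar K)^*M^*V .
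\]
The first two terms are $O(\delta)$ in $L^2$. For the third, condition on $(Q,M)$. By (F3), the joint law of two windows separated by $\ell\ge1$ transitions has density $1+O(\lambda^\ell)$ with respect to the product of their laws. So the covariances of the terms in $\bar K^*M^*V$ decay geometrically once the windows are disjoint. By \eqref{eq:Kvar} and $\|M\|_\op\lesssim1$, the third term has mean square $O(X/n)=O(\delta^2)$.
\end{proof}

\subsection{Linear Expansion of the Error}

By homogeneity, take $\|V\|=1$. Put $W=I_F^{-1}V$ and $\sigma^2=\ip VW$, so that $\rho^{-2}\le\sigma^2\lesssim1$. Let $S_{(1)},S_{(2)},S_{(3)}$ be the scores $S_n^W$ of the three folds. Let $\Xi$ be the error of the moment estimate from fold 2, and put $T=V-\bar K^*M^*V$.

Since $\bar g(\check P)=\bar g(P)-\bar K\Xi$, equation \eqref{eq:step} gives the exact identity
\begin{equation}\label{eq:exact}
Z_1:=\ip V{\hat P^{(1)}-P}=\ip{M^*V}{\bar g(P)}+\ip T\Xi .
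\end{equation}
With $\bar g^\circ$ the average of $g^\circ$ over fold 3, it follows that
\[
Z_1-\frac{S_{(3)}}n=\ip{M^*V-W}{\bar g(P)}+\ip W{\bar g(P)-\bar g^\circ}+\Big(\ip W{\bar g^\circ}-\frac{S_{(3)}}n\Big)+\ip T\Xi .
\]
Each of the four terms has $L^2$ norm $O(\delta/\sqrt N)$, for the following reasons.
\begin{itemize}
\item Given $(Q,M)$, the values of $g(P)$ and $g^\circ$ are centered, and values from disjoint windows are orthogonal. This follows from Lemma~\ref{le:secant} and \eqref{eq:gcirc}. So the first two terms are controlled by \eqref{eq:Pa} and \eqref{eq:Pb}.
\item The third term is controlled by \eqref{eq:Fc}, \eqref{eq:Sup} and $1/n\lesssim\delta/\sqrt N$.
\item In the fourth term, $T$ is independent of $\Xi$. So Lemma~\ref{le:mom} and \eqref{eq:Pb} give $\E\ip T\Xi^2\lesssim\E\|T\|^2/N\lesssim\delta^2/N$.
\end{itemize}
Put $Z=\ip V{\hat P-P}$ and $\Lambda=(S_{(1)}+S_{(2)}+S_{(3)})/(3n)$. Averaging over the cyclic shifts gives
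\begin{equation}\label{eq:lin}
\|Z-\Lambda\|_2\lesssim\delta/\sqrt N .
\end{equation}

\subsection{The Mean Squared Error}

Suppose that fold 3 has transition matrix $P+sW$. By Lemma~\ref{le:secant}, the conditional mean of $\bar g(P)$ given $(Q,M)$ is then $s\,\E[\bar K\mid Q]W$. Differentiating at $s=0$ gives $\E[\bar g(P)S_{(3)}\mid Q,M]=J_PW$. Hence
\[
\E\big[\ip{M^*V}{\bar g(P)}S_{(3)}\big]=\sigma^2-\ip{\E T}W .
\]
The first term of \eqref{eq:exact} has mean zero given folds 1 and 2, so it is orthogonal to $S_{(1)}$ and $S_{(2)}$. Also, $(\Xi,S_{(2)})$ is independent of $(T,S_{(1)},S_{(3)})$. Therefore
\[
3n\,\E[Z_1\Lambda]=\sigma^2+\big\langle\E T,\ \E[\Xi S_{(2)}]-W\big\rangle+\big\langle\E[T(S_{(1)}+S_{(3)})],\ \E\Xi\big\rangle .
\]
By Lemma~\ref{le:mom}, \eqref{eq:Sup} and \eqref{eq:Pb}, the last two terms are $O(\delta\cdot\delta)$ and $O(\delta\sqrt n\cdot\delta/\sqrt N)$. The same holds for the cyclic shifts, so $3n\,\E[Z\Lambda]=\sigma^2+O(\delta^2)$. By \eqref{eq:Fa}, also $3n\,\E\Lambda^2=\sigma^2+O(\delta^2)$. With \eqref{eq:lin}, we obtain
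\[
\E Z^2=\E(Z-\Lambda)^2+2\E[Z\Lambda]-\E\Lambda^2=\frac{\sigma^2+O(\delta^2)}{3n}.
\]
Finally, $\log N\le m+2\log X$ gives $N-3n\lesssim X^2$, so $N/(3n)=1+O(\delta^2)$. Since $\sigma^2\ge\rho^{-2}$ and $m\le2\rho^4\log(N/X^2)$, this proves \eqref{eq:main} for a large enough $c$.

\subsection{Asymptotic Normality}

Choose $c$ so large that $\varepsilon_N\to0$ forces each quantity below that is $O(\delta^{1/4})$ to tend to zero. By \eqref{eq:lin} and the independence of the folds, it suffices to show that $S_n^W/(\sigma\sqrt n)\to_d\mathcal N(0,1)$.

We use Dobrushin's theorem \cite[Theorem 1.1]{SV}. Consider an array of Markov chains $(\omega_j)$ in which any two rows of each transition kernel are within total variation distance $1-\alpha$. Let $|F_j|\le L$. If $L^2\alpha^{-3}/\sum_j\Var F_j(\omega_j)\to0$, then the standardized sum $\sum_jF_j(\omega_j)$ is asymptotically standard normal.

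Cut the fold into blocks of length $b=\lceil\delta^{-1/2}\rceil$. Let $\omega_j$ consist of the states and observations in block $j$, so that we may take $\alpha=1/\rho$. Let $F_j$ be the sum of $\ip W{g^\circ}$ over the windows inside block $j$. By \eqref{eq:gcirc}, $L\lesssim bX$.

There are $O(n/b+b)=O(n\sqrt\delta)$ windows that lie in no complete block. Disjoint windows give orthogonal terms, so \eqref{eq:Fc} yields $\|S_n^W-\sum_jF_j\|_2\lesssim\delta^{1/4}\sigma\sqrt n$. The $F_j$ are centered and orthogonal, so \eqref{eq:Fa} gives $\sum_j\Var F_j=n\sigma^2(1+o(1))$. The ratio in Dobrushin's condition is thus $O(b^2X^2/n)=O(\delta)$, which tends to zero.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

In this appendix, $C$ denotes absolute constants.

\subsection{The Family of Models}

Write $X=8H$. A state is $x=(a,b,s)$, with $a\in\{1,\dots,H\}$, $b\in\mathbb{Z}_4$ and $s=\pm1$. The sensor reports $(a,b,Rs)$, where $R\in\{0,1\}$ is an independent fair coin. Then $\Gamma$ is block diagonal with blocks $\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, so $\kappa=2$. Take $V_{xx'}=s'/X$.

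Put $\nu=N/H^2$ and $\tau^2=c_1/(1+\nu)$, where $c_1\le1/100$ is a small absolute constant chosen below. For angles $\varphi=(\varphi_{aa'})$ and $|t|\le\tau$, define
\[
\mu=\tfrac12\operatorname{Re}\big(\mathrm{i}^{\,b+b'}\exp(\mathrm{i}\varphi_{aa'})\big),\qquad
P_{xx'}=\frac{(1+s'\mu)(1+t(2s'-\mu))}X=\frac{1+(s'+t)\mu+ts'(2-\mu^2)}X .
\]
The averages of $\mu$ and $\mu^2$ over $b$, or over $b'$, are $0$ and $1/8$. Put $\gamma=15/8$ and $\psi=\gamma t$. These averages show that:
\begin{itemize}
\item $P$ is stochastic and belongs to $\cP_3$;
\item the stationary distribution is $\pi_x=(1+\psi s)/X$;
\item the labels $a_k$ are independent and uniform;
\item $\E[s_{k+1}\mid x_k]=\psi$, and hence $\ip VP=\psi$.
\end{itemize}

Let $\mu_k$ be the value of $\mu$ for the transition $x_{k-1}\to x_k$, and put $h_k=(1-2R_k)\mu_k+2R_ks_k$. Transitions do not depend on the current $s$, so the observations form a Markov chain with
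\begin{equation}\label{eq:obs}
\Pr[y_k\mid y_{k-1}]=2^{-R_k}X^{-1}(1+R_ks_k\mu_k)(1+th_k).
\end{equation}
At $t=0$, the first three moments of $h_k$ given the past are $0$, $\gamma$ and $0$. The odd moments vanish by the symmetry $(b',s')\mapsto(b'+2,-s')$. The second is the average of $\mu^2+2(1-\mu^2)$. Since $|h_k|\le5/2$, \eqref{eq:obs} then gives, for $|t|\le\tau$ and conditionally on the past,
\begin{equation}\label{eq:hmom}
\E h_k=\psi,\qquad \E h_k^2=\gamma,\qquad \E\frac{h_k^2}{(1+th_k)^2}\le\gamma+C\tau^2 .
\end{equation}

\subsection{The Cram\'er--Rao Bound in the Full Model}

Fix $(t,\varphi)$ and a stationary record, and put $\omega_k=(1-2\psi R_ks_k)/(1-\psi^2)$. Given the states, $\omega_k$ and $h_{k+1}$ are independent, with means $1/(X\pi_{x_k})$ and $s_{k+1}$. Regard
\[
\Phi_n=\sum_{k=1}^{n-1}\omega_k(h_{k+1}-\psi)
\]
as a fixed statistic. Under $P+\epsilon W$, for any $W\in\T$, its $k$th term has mean $\epsilon\,\E[(X\pi_{x_k})^{-1}\sum_{x'}W_{x_kx'}s']$. Differentiating at $\epsilon=0$ gives $\E[\Phi_nS_n^W]=(n-1)\ip VW$.

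Under $P$ we have $\E\omega_k^2=(1-\psi^2)^{-2}$. By \eqref{eq:hmom}, the terms of $\Phi_n$ are martingale differences with variance at most $\gamma(1-\psi^2)^{-2}$. Take $W=I_F^{-1}V$, apply Cauchy--Schwarz and let $n\to\infty$. This gives
\begin{equation}\label{eq:CRup}
\sigma^2(P,V)\le\gamma(1-\psi^2)^{-2}\le\gamma+C\tau^2 .
\end{equation}

\subsection{Information Lost to the Unknown Angles}

Let the angles be independent and uniform, and let $\mathcal I(t)$ be the Fisher information about $t$ in the resulting mixture law of $y=(y_0,\dots,y_N)$. For a pair $q=(a,a')$, let $\mathcal K_q=\{k:(a_{k-1},a_k)=q\}$ and $n_q=|\mathcal K_q|$. Then $\E n_q=\nu$ and $\E n_q^2\le\nu^2+3\nu$.

By \eqref{eq:obs}, the likelihood is proportional to a product of positive factors $p_q(t,\varphi_q)$, one for each pair. So the angles are independent given $y$. Put
\[
S_q=\partial_t\log p_q=\sum_{k\in\mathcal K_q}\frac{h_k}{1+th_k}.
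\]
The score of the mixture is $\E[\sum_qS_q\mid y]$. By \eqref{eq:hmom},
\begin{equation}\label{eq:loss}
\mathcal I(t)\le N(\gamma+C\tau^2)-\sum_q\E\Var(S_q\mid y).
\end{equation}

Fix $q$, and let a dot denote $\partial/\partial\varphi_q$. Define
\[
A=\sum_{k\in\mathcal K_q}\dot h_k=\sum_{k\in\mathcal K_q}(1-2R_k)\dot\mu_k,\qquad \zeta=\dot p_q/p_q,\qquad \Theta=\dot A+A\zeta .
\]
The posterior density of $\varphi_q$ is proportional to $p_q$, and $\Theta p_q$ is the derivative of $Ap_q$. Integration by parts on the circle gives $\E[\Theta\mid y]=0$ and $\E[S_q\Theta]=-\E[A\dot S_q]$. Hence
\begin{equation}\label{eq:rev}
\E\Var(S_q\mid y)\ge\frac{(\E[A\dot S_q])^2}{\E\Theta^2}.
\end{equation}

For fixed $(t,\varphi)$, each of $A$, $\dot A$ and $\zeta$ is a sum of martingale differences bounded by $C\,\mathrm{I}\{k\in\mathcal K_q\}$. For the first two this holds because $R_k$ is a fair coin, and for $\zeta$ because it is a score. Burkholder's inequality $\E(\sum d_k)^4\le C\,\E(\sum d_k^2)^2$ \cite[Theorem 2.10]{HH} bounds $\E A^4$ and $\E\zeta^4$ by $C\,\E n_q^2$. Also $\E\dot A^2\le C\nu$. Thus $\E\Theta^2\le C\nu(1+\nu)$.

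The next pair $(a',b')$ has probability $(1+t\mu)/(4H)$, and the average of $(1+t\mu)\dot\mu^2$ over $b'$ is $1/8$. So $\E A^2=\nu/8$. Moreover, $\dot S_q=\sum_{k\in\mathcal K_q}\dot h_k/(1+th_k)^2$, which gives $|\dot S_q-A|\le C\tau n_q$. By Cauchy--Schwarz,
\[
\E[A\dot S_q]\ge\nu/8-C\tau\nu\sqrt{1+\nu}\ge\nu/16
\]
for all sufficiently small $c_1$. Insert these bounds in \eqref{eq:rev} and sum over the $H^2$ pairs in \eqref{eq:loss}. We obtain, for $|t|\le\tau$,
\begin{equation}\label{eq:Ibar}
\mathcal I(t)\le N\Big(\gamma+C\tau^2-\frac{c_2}{1+\nu}\Big),
\end{equation}
where $c_2>0$ and $C$ do not depend on $c_1$.

\subsection{The Risk Bound}

Give $t$ the squared-cosine prior on $[-\tau,\tau]$. Its density vanishes at the endpoints, and its Fisher information is less than $10/\tau^2$. The van Trees inequality \cite{GL} bounds the Bayes risk for $t$ from below by the reciprocal of the sum of the prior information and the mean model information. It covers randomized estimators, by Jensen's inequality. Hence the Bayes risk of $\hat\psi$ for $\psi=\gamma t$ is at least
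\[
\gamma^2\big/\big(\sup_t\mathcal I(t)+10/\tau^2\big).
\]

We have $(1+\nu)^2\le2+2\cdot64^2c_0N$ when $N\le c_0X^4$. For any given $c_1$, we can therefore choose $N_0$ large and $c_0$ small so that $10/\tau^2\le N\tau^2$ throughout the stated range of $N$. Some member of the family has risk at least the Bayes risk. By \eqref{eq:CRup} and \eqref{eq:Ibar}, the supremum in the theorem is thus at least
\[
\frac{\gamma^2}{\Big(\gamma+\dfrac{Cc_1-c_2}{1+\nu}\Big)\Big(\gamma+\dfrac{Cc_1}{1+\nu}\Big)} .
\]
If $c_1\le c_2/(4C)$, this is at least $1+c_2/(2\gamma(1+\nu))$. Since $\nu=64N/X^2$, we have $1/(1+\nu)\ge\min\{1,X^2/N\}/65$. Decreasing $c_0$ if necessary completes the proof.\qed

\end{document}
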